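\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\A}{\boldsymbol{A}}
\newcommand{\tA}{\widetilde{\boldsymbol{A}}}
\newcommand{\W}{\boldsymbol{W}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\h}{\mathsf{h}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Emax}{E_{\mathrm{max}}}
\newcommand{\Ave}{\mathrm{Ave}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\IGPT}{$\mathcal{IGP}$-T}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\epsilon}{\varepsilon}

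\title{Large Average Subtensor Problem:\\ Query Complexity and Unconditional Algorithmic Barriers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The large average subtensor problem asks for a $k\times\cdots\times k$ subtensor with a large average inside an order-$p$ Gaussian tensor of side $N$. Known efficient algorithms fall short of the ground-state value $\Emax$, and the barriers that explain this gap assume that the algorithm is stable or online. We consider instead arbitrary algorithms, with unlimited computation, that make $N^\delta$ adaptive linear measurements of the tensor. This class contains simulated annealing, alternating maximization and message passing run for polynomially many steps. We determine the best value that the class can reach.

For $k=\alpha N$ and large $p$, the number of measurements necessary and sufficient to reach $\gamma\Emax$ is $N^{(\vartheta+o_p(1))p}$. Here $\vartheta=d(1-d)/\alpha$, where $\h(d)=\gamma^2\h(\alpha)$ and $\h$ is the binary entropy. For every fixed $p\ge2$ and $1\ll k\ll N$, we identify the optimal approximation ratio exactly, as the value of a variational problem. In particular, no algorithm with $k^{2-\epsilon}$ measurements beats the greedy ratio $2\sqrt p/(p+1)$. For matrices the exponent $2$ is sharp.
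\end{abstract}

\tableofcontents

\section{Introduction}
Let $\A\in(\R^N)^{\otimes p}$ have i.i.d.\ $\mathcal N(0,1)$ entries. In the \emph{large average subtensor problem} one looks for a tuple $X=(I_1,\dots,I_p)$ of $k$-element subsets of $[N]$ for which
\[
\Ave(X):=\frac1{k^p}\sum_{i_1\in I_1,\dots,i_p\in I_p}A_{i_1,\dots,i_p}
\]
is large. The case $p=2$ is a standard model of biclustering~\cite{SWPN09,BDN17,GL18}. General $p$ was introduced by Hegade and K{\i}z{\i}lda\u{g}~\cite{HK25} and, independently, by Erba et al.~\cite{EMPZ25}. With high probability (w.h.p.) the optimum is at most
\[
\Emax:=\sqrt{\frac{2p}{k^p}\log\binom Nk}.
\]
It is shown in~\cite{HK25} that the optimum is at least $(1-\epsilon)\Emax$ for large $p$, even when $k=\Theta(N)$. The best known efficient algorithm for small $k$ is the incremental greedy procedure \IGPT~\cite{GL18,HK25}. It reaches only $\frac{2\sqrt p}{p+1}\Emax$.

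The evidence that this gap is real comes from the Overlap Gap Property (OGP). For every $\gamma>0$ and large $p$, the multi-OGP holds above $\gamma\Emax$~\cite{HK25}, and this obstructs algorithms that are stable under perturbations of the input. A branching OGP shows that \IGPT{} is optimal among online algorithms~\cite{BGG25}. Both arguments restrict the way in which the output depends on the input. Neither is known to apply, for example, to simulated annealing run for $N^3$ steps. This raises the following question.
\begin{center}
\emph{How much must an algorithm learn about $\A$ in order to reach $\gamma\Emax$,\\ if nothing else is assumed about the algorithm?}
\end{center}
We answer it for $k=\Theta(N)$ and large $p$, and for $1\ll k\ll N$ and every $p$.

\subsection{The Query Model}
\begin{definition}\label{def:alg}
A \emph{$Q$-query algorithm} chooses at most $Q$ tensors $q_1,q_2,\ldots\in(\R^N)^{\otimes p}$ one after another, receives the exact values $\ip{\A}{q_t}$, and outputs some $X$. Each choice, and the output, may be any measurable function of the earlier answers and of private randomness.
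\end{definition}
Reading an entry, or evaluating $\Ave$ at one subtensor, costs one query. The gradient of the multilinear objective at a point costs $pN$ queries, and its Hessian costs at most $(pN)^2$. For $p=2$, a matrix--vector product costs $N$ queries. Thus the model covers the Metropolis chain under any cooling schedule, the alternating $\mathcal{LAS}$ algorithm of~\cite{SWPN09}, approximate message passing and Hessian ascent. The algorithm \IGPT{} makes $O(N)$ queries.

\subsection{Prior Work}
\paragraph{Large submatrices and subtensors.}
For $p=2$ and small $k$, the ground state was found by Bhamidi, Dey and Nobel~\cite{BDN17}. Gamarnik and Li~\cite{GL18} introduced the greedy procedure and proved an OGP. Bhamidi, Gamarnik and Gong~\cite{BGG25} proved the sharp bound for online algorithms using the branching OGP of Huang and Sellke~\cite{HS25}, and conjectured that no polynomial-time algorithm does better. For $k=\Theta(N)$ the model is a non-convex multi-species spin glass at fixed magnetization. Free energies of such models were recently identified by Boursier and Mourrat~\cite{BM26}.

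\paragraph{Query lower bounds.}
The closest line of work concerns cliques in $\mathbb G(n,1/2)$ found by probing $n^\delta$ edges. It began with Feige, Gamarnik, Neeman, R\'acz and Tetali~\cite{FGNRT20} and Conlon, Fox, Grinshpun and He~\cite{CFGH19}. After partial results in~\cite{ABHM21,CP24}, the optimal clique size was determined by Roy Choudhury and Rao~\cite{RR26}. For dense subgraphs, which are closer to our objective, the upper and lower bounds in~\cite{CP24} do not match. All of these works probe single entries of a graph. We allow arbitrary linear measurements, tensors of any order, and targets of up to linear size. Lower bounds for adaptive matrix--vector queries are known for eigenvector problems~\cite{SER18}.

\section{Overview of Our Results}
The order $p\ge2$ is fixed as $N\to\infty$.
\begin{assumption}
One of the following holds.
\begin{itemize}
\item[(L)] $k/N\to\alpha\in(0,1)$.
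\item[(S)] $k\to\infty$, $k/N\to0$, and $\log k/\log N\to\kappa\in[0,1]$.
\end{itemize}
\end{assumption}

\paragraph{Linear size.}
\begin{theorem}[Informal, see Theorem~\ref{thm:lin}]\label{thm:inf1}
Assume \textup{(L)} and let $\gamma\in(0,1)$. The number of queries necessary and sufficient to reach $\gamma\Emax$ is $N^{(\vartheta+o_p(1))p}$, where $\vartheta=d(1-d)/\alpha$ and $\h(d)=\gamma^2\h(\alpha)$.
\end{theorem}
So the conclusion that~\cite{HK25} draw for stable algorithms, namely failure above every $\gamma>0$ for large $p$, holds for all algorithms with $N^{o(p)}$ queries.

\paragraph{Sublinear size.}
\begin{theorem}[Informal, see Theorem~\ref{thm:sub} and Proposition~\ref{prop:Gamma}]
Assume \textup{(S)} and let $1\le\delta\le p$. The best value reachable with $N^\delta$ queries is $(\Gamma_p(\delta,\kappa)+o(1))\Emax$, where $\Gamma_p$ is given by Definition~\ref{def:plan}. This ratio equals $\frac{2\sqrt p}{p+1}$ if $\delta<2\kappa$, is less than $1$ if $\delta<p$, and always satisfies $\lfloor\delta\rfloor\le p\,\Gamma_p^2\le\delta+9$.
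\end{theorem}
Thus reaching $\gamma\Emax$ takes $N^{\gamma^2p+O(1)}$ queries, with an absolute constant in the $O(1)$. For $p=2$ and $\kappa>1/2$, no algorithm with $k^2/N^{1+\epsilon}$ matrix--vector products beats the greedy procedure of Gamarnik and Li.

\begin{remark}
The bounds are unconditional, and they concern information rather than running time. An algorithm that reads all $N^p$ entries is not restricted by them, so they do not settle the conjecture of~\cite{BGG25}. For the same reason, our class neither contains nor is contained in the stable or online classes. Our matching algorithms use exhaustive search between queries.
\end{remark}

\paragraph{Notation.}
Logarithms are natural, and $\h(x)=-x\log x-(1-x)\log(1-x)$. Norms are Euclidean unless marked otherwise, and $H$ denotes Shannon entropy. The symbol $o(1)$ refers to $N\to\infty$, and $o_p(1)$ to a subsequent limit $p\to\infty$.

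\section{Subtensors of Linear Size}
\begin{theorem}\label{thm:lin}
There is an absolute constant $C$ with the following property. Assume \textup{(L)} and let $2\le\delta\le(1-\alpha)p$. Define $d\in(0,\frac12]$, $\gamma_*$ and $\epsilon_\delta$ by
\[
d(1-d)=\frac{\alpha\delta}{p},\qquad \gamma_*=\sqrt{\frac{\h(d)}{\h(\alpha)}},\qquad \epsilon_\delta=C\sqrt{\frac{\log\delta}{\delta}}.
\]
\begin{itemize}
\item[(a)] Let $Q\le N^{\delta+o(1)}$. Uniformly over $Q$-query algorithms,
\[
\P\bigl[\Ave(X)\ge(1+\epsilon_\delta)\gamma_*\Emax\bigr]\le e^{-\Omega(N)}.
\]
\item[(b)] Some non-adaptive $N^\delta$-query algorithm has $\Ave(X)\ge(1-\epsilon_\delta)\gamma_*\Emax$ w.h.p.
\end{itemize}
\end{theorem}
As $\delta/p$ goes from $0$ to $1-\alpha$, the ratio $\gamma_*$ increases continuously from $0$ to $1$. Taking $\delta$ proportional to $p$ therefore gives Theorem~\ref{thm:inf1}. For fixed $\delta$ and $\alpha$, part (a) bounds the ratio by $O(\sqrt{\log p/p})$.

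\subsection{Proof Overview for Theorem~\ref{thm:lin}}
View a subtensor as a unit vector $x$, and follow the projection of the output onto the span of the queries. While this projection is small, the answers contribute little to $\ip{\A}{x}$. Once it is large, $x$ belongs to a short list of candidates, and the remaining randomness is fresh. This scheme goes back to~\cite{FGNRT20}.

The main step is to count the subtensors that correlate with an \emph{arbitrary} subspace of dimension $N^\delta$. At a cost of $o(N)$ in entropy, any distribution on subtensors can be reweighted so that its linear statistics concentrate as under a product measure (Lemma~\ref{lem:tilt}). Expand $x$ around the mean of each mode. The terms of order $r$ are then spread over about $N^r$ dimensions, so the subspace misses them when $r>\delta$. This limits the variance of the distribution, and hence its entropy. The matching algorithm reads a Taylor expansion of order about $\delta$ at a single point.

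\section{Subtensors of Sublinear Size}
\begin{definition}\label{def:plan}
Fix $\delta$ and $\kappa$. A \emph{plan} has a finite set $\mathcal C_i$ of \emph{classes} for each mode $i\in[p]$. A class $c$ has a mass $w_c>0$, a round $r_c\in\{0,1,\dots\}$ and a list exponent $\ell_c\in[0,1]$. The masses in each mode sum to $1$.

A \emph{block} is a tuple $\beta\in\mathcal C_1\times\cdots\times\mathcal C_p$. Its volume is $w_\beta=\prod_{c\in\beta}w_c$. Its \emph{top} $T(\beta)$ is the set of its classes with the largest round. The block is \emph{simple} if $|T(\beta)|=1$, and \emph{affordable} if $|T(\beta)|\ge2$ and
\begin{equation}\label{eq:afford}
\sum_{c\in T(\beta)}\bigl(\kappa+(1-\kappa)\ell_c\bigr)\le\delta .
\end{equation}
The plan also specifies a probability vector $(\omega_{\beta,c})_{c\in T(\beta)}$ for each affordable block. Put
\[
a_c=\sum_{\beta:\,T(\beta)=\{c\}}w_\beta,\qquad b_c=\sum_{\beta\text{ affordable},\ c\in T(\beta)}\omega_{\beta,c}\,w_\beta,
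\]
\begin{equation}\label{eq:val}
\val=\frac1{\sqrt p}\sum_c\sqrt{w_c}\Bigl(\sqrt{(1-\ell_c)a_c}+\sqrt{\ell_cb_c}\Bigr).
\end{equation}
Let $\Gamma_p(\delta,\kappa)$ be the supremum of $\val$ over all plans.
\end{definition}
A plan describes an algorithm that builds the subtensor in rounds. In round $r_c$, the class $c$ first \emph{sieves}: it keeps a list of about $k(N/k)^{\ell_c}$ indices that score best against the indices chosen earlier. The classes of the round then \emph{search} their lists jointly, and class $c$ selects $w_ck$ indices. Condition~\eqref{eq:afford} says that the search can pay for the queries it needs on a block. The greedy procedure corresponds to $\ell_c\equiv0$ and small masses.

\begin{theorem}\label{thm:sub}
Assume \textup{(S)} and let $1\le\delta\le p$.
\begin{itemize}
\item[(a)] Let $\gamma>\Gamma_p(\delta,\kappa)$ and $Q\le N^{\delta+o(1)}$. Uniformly over $Q$-query algorithms,
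\[
\P\bigl[\Ave(X)\ge\gamma\Emax\bigr]\le\binom Nk^{-\Omega(1)}.
\]
\item[(b)] Let $\gamma<\Gamma_p(\delta,\kappa)$. Some algorithm that queries at most $N^\delta$ subtensor sums has $\Ave(X)\ge\gamma\Emax$ w.h.p. If $\kappa=0$, it can be run by reading at most $N^\delta$ entries.
\end{itemize}
\end{theorem}

\begin{proposition}\label{prop:Gamma}
Let $1\le\delta\le p$ and $\Gamma=\Gamma_p(\delta,\kappa)$.
\begin{itemize}
\item[(a)] $\Gamma\ge\frac{2\sqrt p}{p+1}$. Equality holds if $\delta<2\kappa$, and the inequality is strict if $\delta>\min\{p,3\}\kappa$.
\item[(b)] $\lfloor\delta\rfloor\le p\,\Gamma^2\le\delta+9$.
\item[(c)] $\Gamma=1$ if $\delta=p$, and $\Gamma<1$ otherwise.
\end{itemize}
\end{proposition}

\subsection{Proof Overview for Theorem~\ref{thm:sub}}
The task is to extract a plan from an arbitrary algorithm, which need not commit to any index before its last step.

\paragraph{Finding the rounds.}
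We cut time into $L$ stages, each of which reveals little information about the output $X$ apart from its last query. We then restrict to an event of probability $\binom Nk^{-o(1)}$ on which as many indices of $X$ as possible are known as early as possible. The indices that become known in stage $j$ form round $j$. By maximality, no short list captures many of the indices that are still unknown.

\paragraph{Small rounds.}
Independent continuations of the algorithm choose nearly disjoint new indices. A first moment bound over many continuations shows that a small round does no better than a greedy step. This step adapts the multi-replica arguments of~\cite{Sub24,HS25,HK25,BGG25}.

\paragraph{Large rounds.}
An algorithm that is neither stable nor online may learn a constant fraction of its output at once, and it can gain from this. We read the list exponents off the posterior law of the new indices. The dimension argument of Theorem~\ref{thm:lin} shows that blocks violating~\eqref{eq:afford} are invisible to the queries. Finally, a transportation inequality shows that lists chosen after looking at the data are no better than fixed lists of the same size.

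\section{Open Questions and Future Work}
\paragraph{The variational problem.}
We do not have a closed form for $\Gamma_p$ in general. For $p\ge3$, Proposition~\ref{prop:Gamma} leaves open whether greedy is optimal between $k^2$ and $k^3$ queries.

\paragraph{Fixed $p$ and linear size.}
Theorem~\ref{thm:lin} is sharp only as $\delta\to\infty$. We expect the exact ratio to depend on $\delta$ only through $\lfloor\delta\rfloor$, and to be attained by repeatedly maximizing Taylor polynomials of that order.

\paragraph{Other ensembles.}
With exact answers, a single linear query reveals a tensor with $\pm1$ entries. Analogous bounds for discrete disorder would therefore need noisy answers or restricted queries.

\section{Proofs}
\subsection{Preliminaries}
Let $V$ be the disjoint union of $p$ copies $V_1,\dots,V_p$ of $[N]$. For $Z\subset V$ write $Z^i=Z\cap V_i$. Call $Z$ a \emph{box} if $|Z^i|\le k$ for all $i$, and a \emph{full box} if $|Z^i|=k$ for all $i$. Put
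\[
\chi(Z)=k^{-p/2}\,\one_{Z^1}\otimes\cdots\otimes\one_{Z^p}.
\]
The output $X$ is a full box, so $\|\chi(X)\|=1$ and $\ip{\A}{\chi(X)}=k^{p/2}\Ave(X)$. There are at most $(eN/k)^{pk}$ boxes.

For the impossibility results we may fix the private randomness. By Gram--Schmidt we may assume that there are exactly $Q\le N^p$ queries and that they are orthonormal. Let $\F_t$ be generated by the first $t$ answers. Let $P_t$ be the orthogonal projection onto the span of $q_1,\dots,q_t$, and set $P_\infty=I$. Note that $P_{t+1}$ is $\F_t$-measurable. By induction on $t$, conditionally on $\F_t$ the tensor $(I-P_t)\A$ is standard Gaussian on the range of $I-P_t$. Hence the answers are i.i.d.\ $\mathcal N(0,1)$, and for $s\le t\le\infty$, $\mu\in\R$ and any $\F_s$-measurable tensor $y$,
\begin{equation}\label{eq:mart}
\E\Bigl[\exp\Bigl(\mu\ip{\A}{(P_t-P_s)y}-\tfrac{\mu^2}2\|(P_t-P_s)y\|^2\Bigr)\Bigm|\F_s\Bigr]=1.
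\end{equation}
Markov's inequality with $\mu=\pm\sqrt{2(M+x)/v}$ and a union bound give the following.

\begin{lemma}\label{lem:mart}
Let $\mathcal Y$ be an $\F_s$-measurable family of at most $e^M$ tensors, and let $v,x>0$. With probability at least $1-2e^{-x}$, every $y\in\mathcal Y$ with $\|(P_t-P_s)y\|^2\le v$ satisfies
\[
|\ip{\A}{(P_t-P_s)y}|\le\sqrt{2v(M+x)}.
\]
\end{lemma}

\begin{lemma}\label{lem:rank}
Let $y,y'$ be i.i.d.\ bounded random vectors, and let $P$ be an orthogonal projection of rank at most $Q$. Then
\[
\E\|Py\|^2\le\sqrt{Q\,\E\ip{y}{y'}^2}\qquad\text{and}\qquad\E\ip{Py}{y'}^2\le\E\ip{y}{y'}^2 .
\]
\end{lemma}
\begin{proof}
Let $\Sigma=\E yy^\top$, so that $\E\ip y{y'}^2=\|\Sigma\|_F^2$. The left sides equal $\mathrm{tr}(P\Sigma)$ and $\|P\Sigma P\|_F^2$.
\end{proof}

The next lemma is in the spirit of the measure decompositions of Austin~\cite{Aus20} and Eldan~\cite{Eld20}. Its conclusion is a form of entropic independence~\cite{AJKPV22}.

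\begin{lemma}\label{lem:tilt}
Let $\nu$ be the law of a random $K$-element set $G\subset V$, where $1\le K\le pk$, and let $\lambda\ge1$. There is a probability measure $\nu^*\le(eN/k)^{pk/\lambda}\,\nu$ whose marginals $\rho(u)=\nu^*(u\in G)$ satisfy
\begin{equation}\label{eq:mgf}
\E_{\nu^*}\exp\Bigl(\frac1\lambda\sum_{u\in G}\theta_u\Bigr)\le\exp\Bigl(\frac1\lambda\sum_u\rho(u)(e^{\theta_u}-1)\Bigr)\qquad\text{for all }\theta\in\R^V.
\end{equation}
In particular, if $\|\theta\|_\infty\le1$ and $\sum_u\rho(u)\theta_u^2\le2$, then
\begin{equation}\label{eq:subexp}
\E_{\nu^*}\exp\bigl(|\ip{\theta}{\one_G-\rho}|/\lambda\bigr)\le2e^2 .
\end{equation}
\end{lemma}
\begin{proof}
Let $z$ maximize $\Phi(z)=\E_\nu\prod_{u\in G}z_u^{1/\lambda}$ over $\{z\ge0:\sum_uz_u=K\}$. Set $\nu^*(G)=\nu(G)\prod_{u\in G}z_u^{1/\lambda}/\Phi(z)$. Since $\Phi$ is homogeneous of degree $K/\lambda$, the left side of~\eqref{eq:mgf} equals
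\[
\frac{\Phi\bigl((z_ue^{\theta_u})_u\bigr)}{\Phi(z)}\le\Bigl(\frac1K\sum_uz_ue^{\theta_u}\Bigr)^{K/\lambda}\le\exp\Bigl(\frac1\lambda\sum_uz_u(e^{\theta_u}-1)\Bigr).
\]
Equality holds at $\theta=0$, so the gradients agree there. This says that $z=\rho$, and proves~\eqref{eq:mgf}. It also gives $z_u\le1$. Comparing $z$ with the constant vector, we get
\[
d\nu^*/d\nu\le1/\Phi(z)\le(pN/K)^{K/\lambda}\le(eN/k)^{pk/\lambda}.
\]
For~\eqref{eq:subexp}, apply~\eqref{eq:mgf} to $\pm\theta$ and use $e^x-1-x\le x^2$ on $[-1,1]$.
\end{proof}

We use two classical results. \emph{Slepian's lemma}~\cite{Sle62}: if two centered Gaussian vectors have the same variances and the first has the smaller covariances, then its maximum is stochastically larger. \emph{Talagrand's inequality}~\cite{Tal96}: a random vector $Y$ whose law has relative entropy $R$ with respect to the standard Gaussian law can be coupled with a standard Gaussian vector $Y'$ so that $\E\|Y-Y'\|^2\le2R$.

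\subsection{Proof of Theorem~\ref{thm:lin}}
Define $\varphi$ by $\varphi(x(1-x))=\h(x)$, and put $\varphi=\log2$ on $[\frac14,\infty)$. With $m=1-2x$ we have $\varphi'(x(1-x))=2\,\mathrm{artanh}(m)/m$, which increases with $|m|$. So $\varphi$ is concave and nondecreasing, with $\varphi(0)=0$.

\begin{lemma}\label{lem:count}
Fix $\sigma\in(0,1)$. Uniformly over orthogonal projections $P$ of rank at most $Q$, the family $\mathcal X$ of full boxes $X$ with $\|P\chi(X)\|^2\ge\sigma$ satisfies
\[
\log|\mathcal X|\le pN\h(d)\Bigl(1+\sqrt{2\log(1/\sigma)/\delta}\Bigr)^2+o(N).
\]
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:tilt} to the uniform law on $\mathcal X$ with $\lambda=\log N$. Let $X,X'$ be independent samples from $\nu^*$. Put $\mu_i=\frac1k\sum_{u\in V_i}\rho(u)(1-\rho(u))$ and $\mu=\sum_i\mu_i$. Every atom of $\nu^*$ is at most $e^{o(N)}/|\mathcal X|$. By subadditivity of entropy and Jensen's inequality,
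\begin{equation}\label{eq:entbd}
\log|\mathcal X|-o(N)\le H(X)\le\sum_u\h(\rho(u))\le pN\varphi\Bigl(\frac{k\mu}{pN}\Bigr).
\end{equation}

Write $k^{-1/2}\one_{X^i}=m_i+z_i$, where $m_i=k^{-1/2}\rho|_{V_i}$, so that $\|m_i\|^2=1-\mu_i$. Apply~\eqref{eq:subexp} with $\theta=m_i$ and, given $X'$, with $\theta=z_i'$. It shows that $\ip{m_i}{z_i}$ and $\ip{z_i}{z_i'}$ are $O(\lambda/\sqrt k)$ in $L^r$ for every fixed $r$.

Expand $\chi(X)=\sum_{J\subset[p]}x_J$, where $x_J$ has the factor $z_i$ for $i\in J$ and the factor $m_i$ otherwise. By H\"older's inequality, $\E\ip{x_J}{x_J'}^2\le N^{-|J|+o(1)}$. Lemma~\ref{lem:rank} then gives $\E\|Px_J\|^2\to0$ whenever $|J|>\delta$. Up to errors tending to zero in probability, the $x_J$ are orthogonal and $\|x_J\|^2=\prod_{i\in J}\mu_i\prod_{i\notin J}(1-\mu_i)$.

Let $\Xi$ be a sum of independent Bernoulli variables with means $\mu_1,\dots,\mu_p$. We have shown that $\sigma\le\P[\Xi\le\delta]+o(1)$. If $\mu>\delta$, Chernoff's bound gives $\P[\Xi\le\delta]\le e^{-(\mu-\delta)^2/(2\mu)}$. In all cases
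\[
\sqrt\mu\le\sqrt\delta+\sqrt{2\log(1/\sigma)}+o(1).
\]
Insert this in~\eqref{eq:entbd}, and use $\varphi(M\alpha\delta/p)\le M\h(d)$ for $M\ge1$.
\end{proof}

\paragraph{Part (a).}
Let $x=\chi(X)$ and $\sigma_j=4^{-j}/\delta$. Fix $n$ with $\sigma_n\le\gamma_*^2/\delta$. Let $\tau_j$ be the last $t\le Q$ with $\|P_tx\|^2<\sigma_j$. Then
\[
x=(I-P_{\tau_0})x+\sum_{j=1}^n(P_{\tau_{j-1}}-P_{\tau_j})x+P_{\tau_n}x,
\]
and the squared norms of the terms are at most $1$, $\sigma_{j-1}$ and $\sigma_n$ respectively.

If $\tau_j=s<Q$, then $X$ belongs to the $\F_s$-measurable family of Lemma~\ref{lem:count} with $P=P_{s+1}$ and $\sigma=\sigma_j$. If $\tau_j=Q$, it belongs to the $\F_Q$-measurable family $\{X\}$. For the last term we use the family of all full boxes. Apply Lemma~\ref{lem:mart} to these families, with a union bound over the polynomially many pairs of times. With probability $1-e^{-\Omega(N)}$,
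\[
\frac{\ip{\A}{x}}{\sqrt{2pN\h(d)}}\le1+\sqrt{\frac{2\log\delta}\delta}+\sum_{j=1}^n\sqrt{\sigma_{j-1}}\Bigl(1+\sqrt{\frac{2\log(1/\sigma_j)}\delta}\Bigr)+\frac{\sqrt{\sigma_n}}{\gamma_*}+\frac1\delta .
\]
The right side is $1+O(\sqrt{\log\delta/\delta})$ with an absolute constant. Since $\sqrt{2pN\h(d)}=(1+o(1))\gamma_*k^{p/2}\Emax$, part (a) follows.

\paragraph{Part (b).}
We may assume that $\delta$ exceeds a large absolute constant. Otherwise $\epsilon_\delta>1$ for a suitable $C$, and any fixed output works. Put $\epsilon=4\sqrt{\log\delta/\delta}$, and define $d'\le\frac12$ by $d'(1-d')=(1-\epsilon)d(1-d)$. Then $d'<\min\{\alpha,1-\alpha\}$ and $(1-\epsilon)\h(d)\le\h(d')<\h(d)$.

Choose $b\in(0,1)$ with $b(1-d')+(1-b)d'=\alpha$. Let $\mathcal I$ consist of the $k$-subsets of $[N]$ with exactly $\lfloor(1-d')bN\rfloor$ elements in $[\lfloor bN\rfloor]$. Then $\log|\mathcal I|=N\h(d')+o(N)$. Let $m$ be the average of $k^{-1/2}\one_I$ over $I\in\mathcal I$. By symmetry, $k^{-1/2}\one_I-m$ is orthogonal to $m$ for every $I\in\mathcal I$. Its squared norm tends to $d'(1-d')/\alpha=(1-\epsilon)\delta/p$.

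Extend $m/\|m\|$ to an orthonormal basis of $\R^N$. Query all tensor products of $p$ basis vectors in which at most $\delta-1$ factors differ from $m/\|m\|$. There are at most $2^pN^{\delta-1}\le N^\delta$ of them. Let $P$ project onto their span. For $X\in\mathcal I^p$, Bernstein's inequality gives
\[
\|(I-P)\chi(X)\|^2=\P\bigl[\mathrm{Bin}\bigl(p,(1-\epsilon)\delta/p\bigr)>\delta-1\bigr]+o(1)\le e^{-(\epsilon\delta-1)^2/(2\delta)}+o(1)\le\frac1\delta .
\]

Let $\zeta=2\log\delta/\delta$. Let $\mathcal X\subset\mathcal I^p$ be a maximal family whose members, as subsets of $V$, are at Hamming distance at least $\zeta d\,pN$ from each other. A Hamming ball of that radius has at most $e^{pN\h(\zeta d)}$ points. Also $\h(\zeta d)\le\zeta d\log\frac e{\zeta d}=O(\zeta\log\frac1\zeta)\h(d)$. Hence
\[
(1-O(\epsilon))\,pN\h(d)\le\log|\mathcal X|\le pN\h(d).
\]
Since $dp\ge\alpha\delta$, distinct $X,X'\in\mathcal X$ satisfy $\ip{\chi(X)}{\chi(X')}\le e^{-|X\triangle X'|/(2k)}\le2/\delta$. Slepian's lemma, applied against an equicorrelated vector, and a union bound give w.h.p.
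\[
\max_{\mathcal X}\ip{\A}{\chi(X)}\ge(1-o(1))\sqrt{2(1-2/\delta)\log|\mathcal X|},\qquad
\max_{\mathcal X}|\ip{\A}{(I-P)\chi(X)}|\le2\sqrt{\frac{\log|\mathcal X|}\delta}.
\]
The algorithm outputs the maximizer of $\ip{P\A}{\chi(X)}$ over $\mathcal X$. By the last display, this output has $\ip\A{\chi(X)}\ge(1-O(\epsilon))\sqrt{2pN\h(d)}$.\qed

\subsection{Proof of Theorem~\ref{thm:sub}(b)}
Under (S) we write
\[
B=N/k,\qquad\Lambda=\log B,\qquad D=k\Lambda .
\]
Then $k^{p/2}\Emax=(1+o(1))\sqrt{2pD}$. Each of $k$, $k\log\Lambda$ and $\log N$ is $o(D)$. Also $kB^\ell=N^{\kappa+(1-\kappa)\ell+o(1)}$.

Fix a plan and $\eta\in(0,1)$. Choose integers $k_c=w_ck+O(1)$ that sum to $k$ in each mode. Give the classes disjoint pools of $\lceil k_cB^{1-\eta}\rceil$ indices in their modes. Discard the affordable blocks whose top classes all have $\ell_c=0$, which does not change~\eqref{eq:val}. In each round we choose the sets $X_c$ of that round in two steps.

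\paragraph{Sieve.}
For each $u$ in the pool of $c$, query the sum of the entries that have index $u$ in the mode of $c$ and indices from earlier rounds in all other modes. Keep the $n_c=\lceil k_cB^{(1-\eta)\ell_c}\rceil$ indices with the largest sums as the list of $c$.

Suppose that $a_c>0$ and $\ell_c<1$. The standardized sums are i.i.d.\ Gaussian, so w.h.p.\ all those in the list are at least $(1-o(1))\sqrt{2(1-\eta)(1-\ell_c)\Lambda}$. Whichever $k_c$ of them form $X_c$, the simple blocks with top $\{c\}$ contribute at least
\[
\sqrt{2(1-\eta)D\,w_c(1-\ell_c)a_c}-o(\sqrt D)
\]
to $\ip\A{\chi(X)}$. If $\ell_c=1$, the sums influence no choice, so the contribution is $o(\sqrt D)$ and the bound still holds. It is trivial if $a_c=0$.

\paragraph{Search.}
Let $F$ be the total contribution of the remaining affordable blocks whose top lies in the current round. Choose $k_c$-subsets $X_c$ of the lists to maximize $F$. A block $\beta$ requires $\prod_{c\in T(\beta)}n_c$ subtensor sums. This is at most $N^{\delta-\Omega(1)}$ if $\kappa<1$, and is $o(N^\delta)$ if $\kappa=1$.

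The entries involved have not been used before. So, given the lists, $F$ is a centered Gaussian process with covariance $\sum_\beta w_\beta\prod_{c\in T(\beta)}R_c$, where $R_c=|X_c\cap X_c'|/k_c$. (In this step, masses are read as $k_c/k$.) Compare it with
\[
\widetilde F=\sum_c\sqrt{b_c/k_c}\sum_{u\in X_c}g_u,\qquad g_u\text{ i.i.d. }\mathcal N(0,1),
\]
whose covariance is $\sum_\beta w_\beta\sum_{c\in T(\beta)}\omega_{\beta,c}R_c$. The variances agree, and $\prod_cR_c\le\sum_c\omega_{\beta,c}R_c$. The process $\widetilde F$ is maximized by taking the $k_c$ largest $g_u$ in each list. By Slepian's lemma, w.h.p.
\[
\max F\ge\sum_c\sqrt{2(1-\eta)D\,w_c\ell_cb_c}-o(\sqrt D).
\]

The other blocks influence no choice, so they contribute a centered Gaussian of variance at most $1$. Thus $\Ave(X)\ge(\sqrt{1-\eta}\,\val-o(1))\Emax$ w.h.p. The sieves use $O(kB^{1-\eta})=o(N)$ queries. If $\kappa=0$, the total number of queries is at most $N^{\delta-\Omega(1)}$, and each involves at most $k^p=N^{o(1)}$ entries.\qed

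\subsection{Proof of Theorem~\ref{thm:sub}(a)}
Suppose that, along a subsequence of $N$, some algorithms reach $\gamma\Emax$ with probability $e^{-o(D)}$. We must show that $\gamma\le\Gamma_p(\delta,\kappa)$. Fix a large integer $L$. We pass to further subsequences freely.

Call an event \emph{rare} if its probability is $e^{-\Omega(D)}$. Call a probability measure \emph{mild} if its density with respect to $\P$ is at most $e^{o(D)}$. Rare events have vanishing probability under mild measures. By Lemma~\ref{lem:mart}, for each fixed $v>0$ the following holds outside a rare event, for all boxes $Z$ and all $t\le\infty$:
\begin{equation}\label{eq:box}
\|P_t\chi(Z)\|^2\le v\quad\Longrightarrow\quad|\ip\A{P_t\chi(Z)}|\le\sqrt{2v(p+1)D}.
\end{equation}

\subsubsection*{Step 1: Stages}
Let $\pi_t(x)=\P[X=x\mid\F_t]$ and $\iota_t=-\log\pi_t(X)$. Then $\iota_Q=0$, and the event $\iota_0>(p+1)D$ is rare. For $0\le j\le L$, let $t_j$ be the first $t$ with $\iota_t\le(p+1)D(1-j/L)$.

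\begin{lemma}\label{lem:stage}
Outside a rare event, for all $1\le j\le L$ and all $Z\subset Z'\subset X$,
\[
\ip\A{(P_{t_j}-P_{t_{j-1}})(\chi(Z')-\chi(Z))}\le2\mu,\qquad\text{where }\mu=\sqrt{2(p+2)D/L}.
\]
\end{lemma}
\begin{proof}
Specify $Z\subset Z'$ by their positions inside a full box $x$. Each of these $3^{pk}$ choices gives a map $x\mapsto y(x)=\chi(Z')-\chi(Z)$ with $\|y(x)\|\le1$. Fix $s\le t\le Q$. Conditioning on $\F_t$ and then using~\eqref{eq:mart}, we get
\[
\E\,e^{\mu\ip\A{(P_t-P_s)y(X)}-\mu^2/2+\iota_t-\iota_s}\le\E\sum_x\pi_s(x)\,e^{\mu\ip\A{(P_t-P_s)y(x)}-\mu^2/2}\le1 .
\]
So outside a rare event the exponent on the left is at most $D/L$, for all the maps and all $s\le t$.

If $t_j>t_{j-1}$, take $s=t_{j-1}$ and $t=t_j-1$. Then $\iota_s-\iota_t\le(p+1)D/L$, and so $\ip\A{(P_t-P_s)y}\le\mu$. The last query of the stage adds at most $\max_t|\ip\A{q_t}|$, which exceeds $\mu$ only on a rare event.
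\end{proof}

Remove these rare events from the success event. Then restrict to the most likely value of $(t_0,\dots,t_L)$, which costs a factor $e^{-o(D)}$. We obtain an event $S_0$ of probability $e^{-o(D)}$. From now on the $t_j$ denote their deterministic values on $S_0$, and $t_0=0$.

\subsubsection*{Step 2: Rounds}
A \emph{system} consists of the following, along a subsequence:
\begin{itemize}
\item an event $S\subset S_0$, determined by $\A$, with $\P[S]=e^{-o(D)}$;
\item $\F_{t_j}$-measurable sets $Z_j\subset V$ such that, on $S$, we have $Z_0\subset\cdots\subset Z_L=X$ and all sizes $|Z_j^i|$ are constant.
\end{itemize}
We require that $\sum_j|Z_j|/k$ converge, and we call the limit the \emph{weight}. Systems exist: since $\pi_{t_L}(X)=1$ on $S_0$, we can take $Z_j=\varnothing$ for $j<L$.

The supremum of the weights is attained. Indeed, for each $n$ take a system whose weight is within $1/n$ of the supremum. Select from it one large $N$ at which $\P[S]\ge e^{-D/n}$ and $\sum_j|Z_j|/k$ is within $2/n$ of the supremum. These selections form a system. We fix a system of maximal weight. It has the following property, which resembles spreadness in the sense of~\cite{ALWZ21}.

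\begin{lemma}\label{lem:nolist}
For every $\epsilon>0$ there is $\sigma>0$ such that, for all large $N$, all $j$, and every $\F_{t_j}$-measurable $U\subset V$ with $|U|\le kB^\sigma$,
\[
\P\bigl[S\cap\{|(X\setminus Z_j)\cap U|\ge\epsilon k\}\bigr]\le e^{-\sigma D}.
\]
The same holds if $U$ also depends on randomness independent of $\A$.
\end{lemma}
\begin{proof}
Otherwise, for some $\epsilon$ and $j$ and along a subsequence, there are sets with $|U|\le kB^{o(1)}$ for which the event has probability $e^{-o(D)}$. The set of positions of $X\cap U$ inside the ordered set $U$ takes at most $(eB^{o(1)})^{pk}=e^{o(D)}$ values. Restrict the event to the most likely value. Then $X\cap U$ agrees with an $\F_{t_j}$-measurable set. Add this set to $Z_j,\dots,Z_L$, and restrict again to make the sizes constant. The weight increases by at least $\epsilon$, a contradiction. The last claim follows by conditioning on the independent randomness.
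\end{proof}

Let $G_j=Z_j\setminus Z_{j-1}$ for $j\ge1$. For $\varnothing\ne J\subset[p]$, consider the box with sides $G_j^i$ for $i\in J$ and $Z_{j-1}^i$ for $i\notin J$. Let $y_{j,J}$ be its image under $\chi$. Thus $\chi(Z_j)-\chi(Z_{j-1})=\sum_Jy_{j,J}$ on $S$.

By~\eqref{eq:box}, the finitely many numbers $\ip\A{y_{j,J}}/\sqrt{2D}$ are bounded outside a rare event. We shrink $S$ by a factor $e^{-o(D)}$ so that each lies in a fixed interval of length $1/k$. This preserves Lemma~\ref{lem:nolist}. Along a subsequence there are now constants such that, uniformly on $S$,
\[
\frac{\ip\A{y_{j,J}}}{\sqrt{2D}}\to e_{j,J},\qquad\frac{|G_j^i|}k\to g_{j,i},\qquad\|y_{j,J}\|^2\to v_{j,J}.
\]
Put $e_j=\sum_Je_{j,J}$ and $g_j=\sum_ig_{j,i}$, so that $\sum_jg_j\le p$. The set $Z_0$ is deterministic, so $\ip\A{\chi(Z_0)}\ge\epsilon\sqrt D$ is rare for every $\epsilon>0$. Therefore
\begin{equation}\label{eq:total}
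\gamma\sqrt p\le\sum_{j=1}^Le_j .
\end{equation}
Call round $j$ \emph{small} if $g_j\le L^{-1/4}$, and \emph{large} otherwise. In Steps 3 and 4 we fix $j$ and write
\[
\F=\F_{t_{j-1}},\qquad P=P_{t_{j-1}},\qquad Z=Z_{j-1},\qquad G=G_j.
\]

\subsubsection*{Step 3: Small Rounds}
\begin{lemma}\label{lem:replica}
For every $J$ we have $e_{j,J}\le\sqrt{gv}$, where $g=\sum_{i\in J}g_{j,i}$ and $v=v_{j,J}$.
\end{lemma}
\begin{proof}
Fix $m\ge2$. For $r\le m$ let $\A^r=P\A+(I-P)\W^r$, where the $\W^r$ are independent standard Gaussian tensors. Given $\F$, the $\A^r$ are independent copies of $\A$. They produce the same $P$ and $Z$. Write $X^{(r)}$ and $y^r$ for the values of $X$ and $y_{j,J}$ on input $\A^r$.

By Jensen's inequality, all the $\A^r$ lie in $S$ with probability at least $\P[S]^m$. Let $\P'$ be the law conditioned on this event. It is mild, and under $\P'$ the copies are still i.i.d.\ given $\F$.

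Every entry in the support of $y^2$ has an index in $X^{(2)}\setminus Z$. Hence
\[
0\le\ip{y^1}{y^2}\le|(X^{(2)}\setminus Z)\cap X^{(1)}|/k .
\]
Apply Lemma~\ref{lem:nolist} to $\A^2$ with $U=X^{(1)}$, which is determined by $\F$ and $\W^1$. It gives $\E'\ip{y^1}{y^2}^2\to0$. By Lemma~\ref{lem:rank}, also $\E'\ip{Py^1}{y^2}^2\to0$. So w.h.p.\ under $\P'$,
\[
\mathcal V:=\Bigl\|P\sum_ry^r\Bigr\|^2+\sum_r\|(I-P)y^r\|^2=\sum_r\|y^r\|^2+\sum_{r\ne r'}\ip{Py^r}{y^{r'}}\le mv+1 .
\]

For deterministic $y^1,\dots,y^m$ and any real $\mu'$, the variable $\exp(\mu'\sum_r\ip{\A^r}{y^r}-\mu'^2\mathcal V/2)$ has mean $1$ under $\P$. To see this, integrate out the $\W^r$ and use~\eqref{eq:mart}. Since the copies share $Z$, the tuple $(y^r)_r$ takes at most $e^{(p+mg+o(1))D}$ values under $\P'$. So outside a rare event, every such tuple with $\mathcal V\le mv+1$ has
\[
\sum_r\ip{\A^r}{y^r}\le\sqrt{2(mv+1)(p+mg+1)D}.
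\]
It follows that $m\,e_{j,J}\le\sqrt{(mv+1)(p+mg+1)}$. Divide by $m$ and let $m\to\infty$.
\end{proof}

If $|J|\ge2$, then $v_{j,J}\le g_j^2$. So a small round satisfies
\begin{equation}\label{eq:small}
e_j\le\sum_i\sqrt{g_{j,i}\,v_{j,\{i\}}}+2^pL^{-1/8}g_j .
\end{equation}

\subsubsection*{Step 4: Large Rounds}
Let round $j$ be large. Choose $\lambda\to\infty$ with $\lambda\le\log N$ and $\lambda\log N=o(D)$. Let $\nu$ be the conditional law of $G$ given $\F$ under $\P[\,\cdot\mid S]$. Apply Lemma~\ref{lem:tilt} to it, choosing the maximizer measurably. Let $\P^*$ be $\P[\,\cdot\mid S]$ reweighted by $(d\nu^*/d\nu)(G)$. It is mild and concentrated on $S$. \emph{In this step, expectations, entropies and ``w.h.p.'' refer to $\P^*$, and random $o(\cdot)$ terms are understood in $\P^*$-probability.} Rare events still refer to $\P$.

We will use auxiliary random variables independent of $\A$. Let $\G$ be generated by $\F$ and all of them. The density of $\P^*$ depends only on $\A$, so the conditional law of $G$ given $\G$ is $\nu^*$. Put
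\[
\rho(f)=\nu^*(f\subset G)\quad\text{for }f\subset V,\qquad\bar\rho(u)=\max\{\rho(u),1/B\}.
\]
In each mode, $\sum_u\rho(u)\le k$ and $\sum_u\bar\rho(u)\le2k$. A \emph{$J$-tuple} is a subset of $V\setminus Z$ with one element in each mode of $J$ and no other elements.

\begin{lemma}\label{lem:spread}
Let $\varnothing\ne J\subset[p]$.
\begin{itemize}
\item[(a)] For each $\epsilon>0$, the expected number of $J$-tuples $f\subset G$ with $\rho(f)>B^\epsilon\prod_{u\in f}\rho(u)$ is $o(k^{|J|})$.
\item[(b)] $\E\sum_u\rho(u)^2=o(k)$. If $|J|\ge2$, then $\E\sum_f\rho(f)^2/\min_{u\in f}\bar\rho(u)=o(k^{|J|})$, where $f$ ranges over $J$-tuples.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Order the modes of $J$. A tuple counted in (a) has a nonempty initial segment $f'$ whose next element lies in
\[
U(f')=\{u\in V_i:\ \rho(f'\cup\{u\})>B^{\epsilon/p}\rho(f')\rho(u)\},
\]
where $i$ is the next mode. Since $\sum_{u\in V_i}\rho(f'\cup\{u\})\le k\rho(f')$, we have $\sum_{u\in U(f')}\rho(u)\le kB^{-\epsilon/p}$. Take $\theta=(\epsilon\Lambda/p)\one_{U(f')}$ in~\eqref{eq:mgf}. The right side is then at most $e^{k/\lambda}$. Conditioning on $f'\subset G$ and using Jensen's inequality,
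\[
\E_{\nu^*}\bigl[|G\cap U(f')|\bigm|f'\subset G\bigr]\le\frac{p\,\bigl(k+\lambda\log(1/\rho(f'))\bigr)}{\epsilon\Lambda}.
\]
This is $o(k)$, uniformly over $f'$ with $\rho(f')\ge N^{-p}$. The expected number of segments $f'\subset G$ with $\rho(f')<N^{-p}$ is $O(1/N)$. Summing over $f'$ proves (a).

(b) Fix $\epsilon>0$ and take $\sigma$ from Lemma~\ref{lem:nolist}. The set $\{u:\rho(u)\ge B^{-\sigma/2}\}$ is $\F$-measurable and has at most $kB^\sigma$ elements. So it contains at most $(\epsilon+o(1))k$ elements of $G$ in expectation. The first sum equals $\E\sum_{u\in G}\rho(u)$, and is therefore at most $(\epsilon+o(1))k$.

The second sum equals $\E\sum_{f\subset G}\rho(f)/\min_{u\in f}\bar\rho(u)$, and each ratio is at most $1$. By (a), all but $(\epsilon+o(1))k^{|J|}$ of these tuples, in expectation, satisfy both $\rho(f)\le B^{\sigma/4}\prod_{u\in f}\rho(u)$ and $\max_{u\in f}\rho(u)<B^{-\sigma/2}$. For such tuples the ratio is at most $B^{-\sigma/4}$, because $|J|\ge2$.
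\end{proof}

\paragraph{Classes and lists.}
Let $\W$ be an auxiliary standard Gaussian tensor and put $\tA=P\A+(I-P)\W$. This tensor is $\G$-measurable, and it is standard Gaussian under $\P$. For a $J$-tuple $f$, consider the entries whose indices are given by $f$ in the modes of $J$ and lie in $Z$ in the other modes. Let $v_f$ be their indicator, normalized to unit length, and put $Y_f=\ip\tA{v_f}$. If there are no such entries, let $Y_f$ be an auxiliary standard Gaussian. When $Z$ is replaced by a deterministic box, the $v_f$ are orthonormal, so the $Y_f$ are i.i.d.\ $\mathcal N(0,1)$ under $\P$.

For $u\in V\setminus Z$ let $\psi(u)=Y_{\{u\}}^2/(2\Lambda)$. For fixed $x\ge0$ and $\sigma>0$, outside a rare event,
\begin{equation}\label{eq:fields}
|\{u\in V_i\setminus Z:\psi(u)>1-x\}|\le kB^{x+\sigma}\qquad\text{for all }i.
\end{equation}
Indeed, for a deterministic box the count is binomial with mean at most $2kB^x$. It exceeds $kB^{x+\sigma}$ with probability at most $e^{-kB^\sigma}$. This allows a union bound over all boxes, since $B^\sigma/\Lambda\to\infty$.

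Let $\eta=1/L$. Define $\ell(u)$ by rounding
\[
\min\bigl\{\log_B(1/\bar\rho(u)),\ (1-\psi(u))_+\bigr\}
\]
down to a multiple of $\eta$. The classes of round $j$ are the pairs $c=(i,\ell_c)$ with $i\in[p]$ and $\ell_c\in\{0,\eta,\dots,1\}$. Put
\[
U_c=\{u\in V_i\setminus Z:\ell(u)=\ell_c\},\qquad w_c=|G\cap U_c|/k .
\]
The lists $U_c$ are $\G$-measurable, and $\rho\le B^{-\ell_c}$ on $U_c$. Each $u\in U_c$ has $\bar\rho(u)>B^{-\ell_c-\eta}$ or $\psi(u)>1-\ell_c-\eta$. By~\eqref{eq:fields}, w.h.p.
\begin{equation}\label{eq:lists}
|U_c|\le n_c:=\lceil3kB^{\ell_c+2\eta}\rceil\qquad\text{for all }c.
\end{equation}

Let $T$ be a nonempty set of classes in distinct modes. Consider the box with sides $G\cap U_c$ for $c\in T$ and $Z^i$ in the other modes. Let $y_T$ be its image under $\chi$, and put $w_T=\|y_T\|^2$. Then $\chi(Z_j)-\chi(Z)=\sum_Ty_T$. In the plan that we are building, $w_T$ will be the total volume of the blocks with top $T$. Accordingly we put $a_c=w_{\{c\}}$, and we call $T$ affordable if $|T|\ge2$ and~\eqref{eq:afford} holds for $T$. The next three lemmas treat the three kinds of $T$.

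\begin{lemma}[Simple blocks]\label{lem:simple}
$\sum_c\ip\tA{y_{\{c\}}}\le\sqrt{2D}\,\bigl(\sum_c\sqrt{w_c(1-\ell_c)a_c}+o(1)\bigr)$.
\end{lemma}
\begin{proof}
By~\eqref{eq:fields} with $x=0$ and Lemma~\ref{lem:nolist}, only $o(k)$ elements of $G$ have $\psi(u)>1$. Their entries form $p$ boxes of volume $o(1)$. These contribute $o(\sqrt D)$, by~\eqref{eq:box} applied to $\tA$ with $t=\infty$. Every other $u\in G\cap U_c$ has $\psi(u)\le1-\ell_c$. It contributes $Y_{\{u\}}\sqrt{a_c/(w_ck)}\le\sqrt{2\Lambda(1-\ell_c)a_c/(w_ck)}$, and there are at most $w_ck$ such $u$.
\end{proof}

\begin{lemma}[Unaffordable blocks]\label{lem:invisible}
If $|T|\ge2$ and $T$ is not affordable, then $\ip\A{Py_T}=o(\sqrt D)$.
\end{lemma}
\begin{proof}
By~\eqref{eq:box} it suffices to show that $\|Py_T\|=o(1)$. Put $\rho_c=B^{-\ell_c}$. By assumption, $\prod_{c\in T}(k/\rho_c)\ge N^{\delta+\sigma}$ for some fixed $\sigma>0$. Fix $\epsilon>0$ with $(2p+1)\epsilon<\sigma$.

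We may assume that $Z^i\ne\varnothing$ in the modes outside $T$, since otherwise $y_T=0$. In the orthonormal system $(v_f)$, the vector $y_T$ has coordinates $k^{-|T|/2}\bigotimes_{c\in T}\one_{G\cap U_c}$ times a constant that is at most $1$. We drop this constant.

Call $c\in T$ \emph{dense} if $k\rho_c\ge1$, and \emph{sparse} otherwise. For dense $c$, let $z_c$ be the restriction of $\one_G-\rho$ to $U_c$, so that $\|z_c\|^2\le2k$. Let $z_0$ be the indicator of the tuples $f\in\prod_{c\text{ sparse}}(G\cap U_c)$ with $\rho(f)\le B^\epsilon\prod_{u\in f}\rho(u)$. If no class is sparse, let $z_0=1$. Put
\[
\hat y=k^{-|T|/2}\,z_0\otimes\bigotimes_{c\text{ dense}}z_c .
\]
By Lemma~\ref{lem:spread}, $\|y_T-\hat y\|=o(1)$.

Condition on $\G$, and let primes refer to an independent sample $G'$ from $\nu^*$. Apply~\eqref{eq:subexp} with $\theta=z_c'/\sqrt{k\rho_c}$ for dense $c$, and with $\theta=\one_{G'\cap U_c}$ for sparse $c$. Except with probability $O(e^{-N^\epsilon/\lambda})$,
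\[
|\ip{z_c}{z_c'}|\le N^\epsilon\sqrt{k\rho_c}\quad\text{for dense }c,\qquad|G\cap G'\cap U_c|\le N^\epsilon\quad\text{for sparse }c.
\]
Moreover, $0\le\ip{z_0}{z_0'}\le\prod_{c\text{ sparse}}|G\cap G'\cap U_c|$. The mean of $\ip{z_0}{z_0'}$ is the sum of $\rho(f)^2$ over the retained tuples, which is at most $N^\epsilon\prod_{c\text{ sparse}}k\rho_c$. In $\ip{z_0}{z_0'}^2$, bound one factor pointwise and the other in mean. This gives
\[
\E\bigl[\ip{\hat y}{\hat y'}^2\bigm|\G\bigr]\le k^{-2|T|}N^{(2p+1)\epsilon}\prod_{c\in T}k\rho_c+O(e^{-N^\epsilon/\lambda})=o(1/Q).
\]
Lemma~\ref{lem:rank} now gives $\E\|P\hat y\|^2\to0$.
\end{proof}

\begin{lemma}[Affordable blocks]\label{lem:afford}
W.h.p.\ there are probability vectors $(\omega_{T,c})_{c\in T}$, one for each affordable $T$, such that $b_c=\sum_{T\ni c}\omega_{T,c}w_T$ satisfies
\[
\sum_{T\text{ affordable}}\ip\tA{y_T}\le\sqrt{2D}\,\Bigl(\sum_c\sqrt{w_c\ell_cb_c}+\sqrt{2p\eta}+o(1)\Bigr).
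\]
\end{lemma}
\begin{proof}
The lists depend on $\tA$, so a union bound over their subsets is not valid as it stands. We first couple the array on the lists with an i.i.d.\ array.

\emph{Relabeling.} Say that $u$ has \emph{layer} $m$ if $2^{-m-1}<\bar\rho(u)\le2^{-m}$. Then $0\le m\le\log_2B$. Let $U_{c,m}$ be the part of $U_c$ in layer $m$. Create $n_c$ \emph{slots} for each pair $(c,m)$. Fill them with the elements of $U_{c,m}$ in increasing order, until the slots or the elements run out. On the event~\eqref{eq:lists}, every element gets a slot.

Define an array $Y^\circ$ indexed by the tuples of two or more slots in distinct modes. If the slots of a tuple are occupied by the elements of $f$, its entry is $Y_f$. If some slot is empty, its entry is an auxiliary standard Gaussian. The layer of a tuple is the largest layer of its slots. Write $Y^\circ_m$ and $Y^\circ_{\le m}$ for the corresponding parts of the array.

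\emph{Entropy.} Let $\Theta_m=(Z,(U_{c,m'})_{c,\,m'\le m})$. For a fixed value $\theta$ of $\Theta_m$, the array in layers at most $m$ built from $\theta$ is standard Gaussian under $\P$. So, given $\Theta_m=\theta$, the $\P^*$-law of $Y^\circ_{\le m}$ has density at most $e^{o(D)}/\P^*[\Theta_m=\theta]$ with respect to the standard Gaussian law. By convexity, the relative entropy of $Y^\circ_{\le m}$ is at most $H(\Theta_m)+o(D)$.

We have $H(Z)=O(D)$. Comparison with i.i.d.\ Bernoulli$(1/B)$ variables gives $H(U_{c,m})\le\Lambda\,\E|U_{c,m}|+2k$. Also $\sum_{c,m}2^{-m}|U_{c,m}|\le2\sum_u\bar\rho(u)\le4pk$. Therefore
\[
\sum_m2^{-m}H(\Theta_m)\le2H(Z)+2\sum_{c,m}2^{-m}H(U_{c,m})=O(D).
\]

\emph{Coupling.} For each $m$, apply Talagrand's inequality to the conditional law of $Y_m^\circ$ given $Y^\circ_{<m}$. Generate the coupled Gaussian vector $Y_m^\dagger$ from $Y^\circ_{\le m}$ and fresh auxiliary randomness. Then $Y^\dagger_m$ is standard Gaussian given $(Y^\circ_{<m},Y^\dagger_{<m})$. So the whole array $Y^\dagger$ is standard Gaussian under $\P^*$, and it is $\G$-measurable. By the chain rule for relative entropy,
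\[
\sum_m2^{-m}\,\E\|Y_m^\circ-Y_m^\dagger\|^2\le2\sum_m2^{-m}\bigl(H(\Theta_m)+o(D)\bigr)=O(D).
\]
For a $J$-tuple $f$ with $|J|\ge2$, let $\Delta_f$ be the entry of $Y^\circ-Y^\dagger$ at the slots of $f$, or $0$ if some element of $f$ has no slot. The layer $m(f)$ of $f$ satisfies $2^{m(f)}\le1/\min_{u\in f}\bar\rho(u)$. By Cauchy--Schwarz and Lemma~\ref{lem:spread}(b), with $f$ ranging over $J$-tuples,
\[
\E\sum_{f\subset G}|\Delta_f|=\E\sum_f\rho(f)|\Delta_f|\le\Bigl(\E\sum_f2^{-m(f)}\Delta_f^2\Bigr)^{1/2}\Bigl(\E\sum_f2^{m(f)}\rho(f)^2\Bigr)^{1/2}=o\bigl(\sqrt{Dk^{|J|}}\bigr).
\]
Each $Y_f$ enters $\ip\tA{y_T}$ with a coefficient of at most $k^{-|T|/2}$. Hence, for $|T|\ge2$,
\begin{equation}\label{eq:swap}
\ip\tA{y_T}=\sqrt{w_T}\,\zeta_T+o(\sqrt D).
\end{equation}
Here $\zeta_T$ is the sum of $Y^\dagger$ over the slots of $\prod_{c\in T}(G\cap U_c)$, divided by the square root of the number of terms. We put $\zeta_T=0$ if there are no terms.

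\emph{Union bound.} Class $c$ has $O(\Lambda n_c)$ slots. The number of ways to choose $w_ck$ of them is at most $\exp((w_c(\ell_c+2\eta)+o(1))D)$, uniformly in $w_c$. Fix a set $\mathcal S$ of classes and a choice of slots for each of them. Then $\sum_{T\subset\mathcal S}\zeta_T^2$, taken over affordable $T$, is chi-squared with a bounded number of degrees of freedom. A union bound over $\mathcal S$, the sizes and the choices shows that w.h.p.
\[
\sum_{T\subset\mathcal S}\frac{\zeta_T^2}{2D}\le\sum_{c\in\mathcal S}\bigl(w_c(\ell_c+2\eta)+o(1)\bigr)\qquad\text{for every }\mathcal S .
\]
This is Hall's condition for distributing the amount $\zeta_T^2/(2D)$ among the classes of $T$. By the max-flow min-cut theorem, there are probability vectors $\omega_{T,\cdot}$ with
\[
\sum_{T\ni c}\omega_{T,c}\frac{\zeta_T^2}{2D}\le w_c(\ell_c+2\eta)+o(1)\qquad\text{for every }c.
\]
By Cauchy--Schwarz,
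\[
\sum_T\sqrt{w_T}\,\zeta_T=\sum_c\sum_{T\ni c}\omega_{T,c}\sqrt{w_T}\,\zeta_T\le\sqrt{2D}\sum_c\sqrt{b_c\bigl(w_c(\ell_c+2\eta)+o(1)\bigr)}.
\]
Finally, $\sum_c\sqrt{2\eta w_cb_c}\le\sqrt{2p\eta}$, since $\sum_cw_c\le p$ and $\sum_cb_c\le1$. Together with~\eqref{eq:swap}, this proves the lemma.
\end{proof}

We now combine the three lemmas. Let $y=\chi(Z_j)-\chi(Z)$. It is $\F_{t_j}$-measurable, so $\ip\A{(I-P_{t_j})y}=o(\sqrt D)$ by Lemma~\ref{lem:mart}. By Lemma~\ref{lem:stage},
\[
\ip\A y\le\sum_T\ip\A{Py_T}+2\sqrt{2(p+2)D/L}+o(\sqrt D).
\]
Next, $\ip\A{Py_T}=\ip\tA{y_T}-\ip\W{(I-P)y_T}$. Given $\A$, the last term is one of at most $2^{pk}$ centered Gaussians of variance at most $1$, indexed by the sub-boxes of $X$. So it is $O(\sqrt k)=o(\sqrt D)$. Lemmas~\ref{lem:simple}--\ref{lem:afford} now show that, for all large $N$, some outcome in $S$ yields masses $w_c$ and vectors $\omega_{T,\cdot}$ with
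\begin{equation}\label{eq:large}
e_j\le\sum_c\sqrt{w_c}\Bigl(\sqrt{(1-\ell_c)a_c}+\sqrt{\ell_cb_c}\Bigr)+2\sqrt{\frac{p+2}L}+\sqrt{\frac{2p}L}+o(1).
\end{equation}

\subsubsection*{Step 5: Assembling the Plan}
Fix a large $N$. For each large round, take the classes and vectors from~\eqref{eq:large}. For each small round $j$, take one class in each mode $i$, with mass $|G_j^i|/k$ and list exponent $0$. Do the same for round $0$, with masses $|Z_0^i|/k$. Delete the classes of mass zero, and choose any remaining vectors $\omega$ arbitrarily.

Different large rounds may use different outcomes. They still fit together, because the sizes $|Z_j^i|$ are constant on $S$, and a round depends on the earlier ones only through these sizes. We thus obtain a plan.

There are at most $pL^{1/4}$ large rounds. Summing~\eqref{eq:small} and~\eqref{eq:large}, and using~\eqref{eq:total}, we get
\[
\gamma\sqrt p\le\sqrt p\,\Gamma_p(\delta,\kappa)+2^ppL^{-1/8}+pL^{-1/4}\bigl(2\sqrt{p+2}+\sqrt{2p}\bigr)+o(1).
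\]
Let $N\to\infty$ and then $L\to\infty$.\qed

\subsection{Proof of Proposition~\ref{prop:Gamma}}
For a given plan, let $s_i(r)$ be the total mass of the classes in mode $i$ with round at most $r$. Put $u_r=\frac1p\sum_is_i(r)$ and $\Pi_r=\prod_is_i(r)$. By the AM--GM inequality, $\Pi_r\le u_r^p$. We will use
\begin{equation}\label{eq:cs}
\sqrt{(1-\ell)a}+\sqrt{\ell b}\le\sqrt{a+b},\qquad\text{with equality at }\ell=\frac b{a+b}.
\end{equation}

\paragraph{Part (a).}
Take $n$ rounds, each with one class of mass $1/n$ per mode, and $\ell_c=0$. As $n\to\infty$, the value tends to $\sqrt p\int_0^1u^{(p-1)/2}du=\frac{2\sqrt p}{p+1}$.

Suppose that $\delta<2\kappa$, so that no block is affordable. Interpolate the $s_i$ linearly as functions of $u$, and let $\Pi(u)=\prod_is_i(u)\le u^p$. By monotonicity, Cauchy--Schwarz and AM--GM,
\[
\sqrt p\,\val\le\int_0^1\sum_is_i'\prod_{i'\ne i}\sqrt{s_{i'}}\,du\le\int_0^1\sqrt{p\,\Pi'}\,du\le\frac12\int_0^1\Bigl(p\,u^{\frac{p-1}2}+\Pi'\,u^{-\frac{p-1}2}\Bigr)du .
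\]
Integration by parts gives
\[
\int_0^1\Pi'u^{-\frac{p-1}2}du=1+\frac{p-1}2\int_0^1\Pi\,u^{-\frac{p+1}2}du\le\frac{2p}{p+1}.
\]
Hence $\sqrt p\,\val\le\frac{2p}{p+1}$.

Suppose that $\delta>\min\{p,3\}\kappa$. Follow the first plan up to side $1-\epsilon$, and add a last round with one class of mass $\epsilon$ per mode. In that round, let $a$ be the volume of the simple blocks and $b$ the volume of the blocks with $|T(\beta)|\in\{2,3\}$. Give its classes the exponent $\ell=b/(a+b)=O(\epsilon)$. For small $\epsilon$ the latter blocks are affordable, and we divide each of them equally.

Write $f(u)=u^{(p-1)/2}$, and take all integrals over $[1-\epsilon,1]$. Then $a+b=p\int f^2-O(\epsilon^4)$. By~\eqref{eq:cs}, the last round contributes at least
\[
\sqrt{p\epsilon(a+b)}=p\Bigl(\epsilon\int f^2-O(\epsilon^5)\Bigr)^{1/2}
\]
to $\sqrt p\,\val$. Since $\epsilon\int f^2-(\int f)^2=\Theta(\epsilon^4)$, this exceeds the greedy contribution $p\int f$ for small $\epsilon$.

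\paragraph{Part (b).}
Let $m=\lfloor\delta\rfloor$. Take one class per mode, and put exactly $m$ of them in the last round. Use $\ell_c=0$ if $m=1$. Otherwise use $\ell_c=1$ and $\omega_{\beta,c}=1/m$. The value is $\sqrt{m/p}$.

For the upper bound, let $K_r$ be the contribution of round $r$ to $\sqrt p\,\val$. It suffices to prove
\begin{equation}\label{eq:tele}
K_r\le\sqrt{\delta+9}\,\bigl(\sqrt{\Pi_r}-\sqrt{\Pi_{r-1}}\bigr).
\end{equation}
We may assume that the round is nonempty and that $\Pi_r>0$. Among the blocks whose classes all have round at most $r$, pick one with probability proportional to its volume. Its coordinates are independent. Let $x$ be the expected number of its classes in round $r$, and let $\Xi$ be the sum of their list exponents.

The probability that no class is in round $r$ is $q=\Pi_{r-1}/\Pi_r\le e^{-x}$. The probability that exactly one is in round $r$ is at most $xe^{1-x}$. Over the classes of the round, $\sum_cw_c\le x$ and $\sum_cw_c\ell_c\le\E\Xi$. An affordable block has $\Xi\le\delta$. So~\eqref{eq:cs} and Cauchy--Schwarz give
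\begin{equation}\label{eq:two}
\frac{K_r}{\sqrt{\Pi_r}}\le\min\Bigl\{\sqrt{x(1-q)},\ \ xe^{(1-x)/2}+\sqrt{\E\Xi\cdot\P[\Xi\le\delta]}\Bigr\}.
\end{equation}
We have $\mathrm{Var}\,\Xi\le\E\Xi$. If $\E\Xi=\delta+y$ with $y>0$, Cantelli's inequality gives
\[
\E\Xi\cdot\P[\Xi\le\delta]\le\frac{(\delta+y)^2}{\delta+y+y^2}\le\delta+1 .
\]
The bound $\delta+1$ is trivial if $\E\Xi\le\delta$.

Let $R=K_r/(\sqrt{\Pi_r}(1-\sqrt q))$. If $x\le\delta+5$, the first bound in~\eqref{eq:two} gives
\[
R^2\le x\coth(x/4)\le x+4\le\delta+9 .
\]
If $x>\delta+5\ge6$, the second bound gives $R\le\sqrt{\delta+1}+3xe^{-x/2}$. Hence
\[
R^2\le\delta+1+6x^{3/2}e^{-x/2}+9x^2e^{-x}\le\delta+7 .
\]
This proves~\eqref{eq:tele}.

\paragraph{Part (c).}
By~\eqref{eq:cs} and Cauchy--Schwarz, for every $r$,
\[
\val\le\sqrt{u_r\Pi_r}+\sqrt{(1-u_r)(1-\Pi_r)}\le\sqrt{1-(u_r-\Pi_r)^2}\le\sqrt{1-(u_r-u_r^p)^2}.
\]
So $\Gamma\le1$, and part (b) gives equality when $\delta=p$.

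Let $\delta<p$, and suppose that a sequence of plans has $\val\to1$. Then every $u_r$ is within $o(1)$ of $0$ or $1$, so a single round has mass $p-o(1)$. The other rounds, and the simple blocks of this round, contribute $o(1)$. As in~\eqref{eq:two}, this round must therefore have $\E\Xi\cdot\P[\Xi\le\delta]\to p$. That is impossible, because $\Xi\le p$ implies $\E\Xi\le p-(p-\delta)\P[\Xi\le\delta]$.\qed

\end{document}
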